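# Laws of geometric ranks and a phase transition at tail index one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, a continuous distribution function evaluated at an observation is uniformly distributed, whatever the distribution. We ask what replaces this fact for geometric distribution functions on $\mathbb R^d$, $d\ge2$, and for the regularized versions of Konen and Stupfler. The opposite turns out to hold. Under a moment of order $1/2$, the law of the geometric rank determines a non-collinear distribution up to location and scale, and the law of the regularized rank determines a distribution up to location. The order $1/2$ is optimal for regularized ranks: a Student distribution with fewer than $1/2$ degrees of freedom has the same rank law as a distribution with lighter tails. We also characterize the possible laws of regularized ranks, with no moment condition. They form a convex set that does not depend on the regularizer and contains the spherical uniform law. Finally, we determine which families of balls are the black holes of a finitely supported, non-collinear distribution.

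## 1 Introduction

### 1.1 Background

Let $S(x)=x/\|x\|$ for $x\ne0$, and $S(0)=0$. The geometric distribution function of a probability measure $P$ on $\mathbb R^d$ is $x\mapsto\int S(x-z)\,dP(z)$. Inverting it gives the geometric quantiles of Chaudhuri (1996), and evaluating it at the observations gives the spatial ranks used in multivariate testing (Möttönen, Oja and Tienari, 1997). Konen and Stupfler (2026) embed it in the family

$$
F_P^r(x)=\int K_r(x-z)\,dP(z),\qquad K_r(x)=r(\|x\|)S(x). \tag{1}
$$

Here $r$ ranges over the class $\mathscr R$ of non-decreasing $C^1$ maps $[0,\infty)\to[0,1]$ that are positive on $(0,\infty)$ and tend to $1$ at infinity. The geometric case $r\equiv1$ is denoted by $F_P^1$.

We use the following fact from that paper (Theorems 5.2–5.4 there). If $P$ is not supported on a line or $r$ is strictly increasing, then $F_P^r$ takes its values in the open unit ball $\mathbb B^d$, and the quantile map $Q_P^r:\mathbb B^d\to\mathbb R^d$ is a continuous left inverse of $F_P^r$.

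Konen and Stupfler also describe the effect of atoms. For $P$ not supported on a line, an atom $x$ is the geometric quantile of every index in the closed ball with center $F_P^1(x)$ and radius $P[\{x\}]$. They call this ball a *black hole*, and show that distinct black holes are disjoint:

$$
\|F_P^1(x)-F_P^1(y)\|>P[\{x\}]+P[\{y\}],\qquad x\neq y. \tag{2}
$$

The map $F_P^1$ characterizes $P$ (Koltchinskii, 1997), and so does the map $\|F_P^1\|$ (González-Sanz and Konen, 2026). These results assume that one knows which value is taken at which point. Much less is known about the *rank law*

$$
\nu_P^r=\text{the law of }F_P^r(X)\text{ when }X\sim P,
$$

which records the values and forgets the points. For finitely supported $P$, the law $\nu_P^1$ is simply the list of centers and radii of the black holes.

When $d=1$, $\nu_P^1$ is uniform on $(-1,1)$ for every non-atomic $P$. The center-outward distribution function of Hallin et al. (2021) is built to keep this property. It sends $P$ to the spherical uniform law $\mathrm U_d$, under which norm and direction are independent and uniform. Hallin and Konen (2024, Section 4.1) note that $\nu_P^1\ne\mathrm U_d$ in general, and that even the law of the direction of $F_P^1(X)$ had not been investigated.

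### 1.2 Contribution of this paper

We ask which laws are rank laws, and how much of $P$ can be recovered from its rank law.

Call $\tilde P$ *homothetic* to $P$ if it is the image of $P$ under $x\mapsto\lambda x+b$, with $\lambda>0$ and $b\in\mathbb R^d$. Homotheties leave $\nu_P^1$ unchanged, and translations leave every $\nu_P^r$ unchanged. Define

$$
\mathcal P_{1/2}=\Big\{P:\ \sup_{t>0}\sqrt t\,P[\|x\|>t]<\infty\Big\},
$$

$$
\mathscr R_0=\Big\{r\in\mathscr R:\ r\text{ is strictly increasing},\ r(0)=0,\ \int_0^\infty(1-r(s))\,ds<\infty\Big\}.
$$

The first class contains all distributions with a finite moment of order $1/2$. The second contains the regularizers $r(s)=1-(1+s)^{-\beta}$ of Konen and Stupfler for all $\beta>1$. The next theorem collects our main results.

**Theorem 1.1.** *Let $d\ge2$ and $r\in\mathscr R_0$.*

*(i) Let $P\in\mathcal P_{1/2}$ not be supported on a line, and let $\tilde P$ be arbitrary. Then $\nu_{\tilde P}^1=\nu_P^1$ if and only if $\tilde P$ is homothetic to $P$.*

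*(ii) Let $P,\tilde P\in\mathcal P_{1/2}$. Then $\nu_{\tilde P}^r=\nu_P^r$ if and only if $\tilde P$ is a translate of $P$.*

*(iii) The exponent $1/2$ in (ii) cannot be lowered. If $P$ is a spherical Student distribution with $\gamma<1/2$ degrees of freedom, then $\nu_P^r=\nu_{\tilde P}^r$ for some $\tilde P\in\mathcal P_{1/2}$.*

*(iv) A probability measure $\nu$ on $\mathbb B^d$ equals $\nu_P^r$ for some $P$ if and only if there is a Borel map $s:\mathbb B^d\times\mathbb B^d\to\mathbb B^d$ such that*

$$
s(u,v)=-s(v,u),\qquad \int s(u,v)\,d\nu(v)=u\quad\text{for }\nu\text{-almost every }u. \tag{3}
$$

*The set of these laws is convex and does not depend on $r$.*

*(v) No $P$ satisfies $\nu_P^1=\mathrm U_d$. Up to translation, exactly one $P\in\mathcal P_{1/2}$ satisfies $\nu_P^r=\mathrm U_d$.*

Parts (i) and (ii) are treated in Section 2, part (iv) in Section 3, and parts (iii) and (v) in Section 5. Section 4 characterizes the geometric rank laws of compactly supported distributions, which turns (2) into a necessary and sufficient system of conditions on black holes. Proofs are in the appendix.

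Several finite or univariate cases are known in other fields.

- For finitely many points of equal mass, (i) amounts to a fact from bearing-only formation control: the sums of the unit bearings at the agents determine a rigid formation up to translation and scale (Zhao, Li and Ding, 2019; see also Zhao and Zelazo, 2019). Our proof starts from the same monotonicity identity.
- For $d=1$ and finitely many points, (iv) belongs to the theory of tournament scores (Moon, 1963) and of the Bradley–Terry model (Zermelo, 1929; Joe, 1988); see Aldous and Kolesnik (2022). Thörnblad (2016) extends Moon's theorem to scalar kernels.
- Vector-valued antisymmetric kernels as in (3) appear in the analysis of sum-of-norms clustering by Dunlap and Mourrat (2024), on which Section 4 draws.

The question itself is analogous to the moment measure problem of Cordero-Erausquin and Klartag (2015), and our existence proof is variational, as theirs is. To our knowledge, the results for general distributions in dimension $d\ge2$ and the threshold $1/2$ are new.

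## 2 Rigidity of rank laws

Write $\nu\le_{\rm cx}\nu'$ if $\int f\,d\nu\le\int f\,d\nu'$ for all convex $f$. On the line, the uniform law dominates every rank law in this order. The next result shows that, in higher dimensions, each shape of distribution gives its own maximal element.

**Theorem 2.1.** *Let $P\in\mathcal P_{1/2}$ not be supported on a line. Let $\tilde P$ be any probability measure on $\mathbb R^d$, and let $r\in\mathscr R$. If $\nu_P^1\le_{\rm cx}\nu_{\tilde P}^r$, then $\tilde P$ is homothetic to $P$. Moreover, for independent $Y,Y'\sim\tilde P$, we have $r(\|Y-Y'\|)=1$ almost surely on $\{Y\ne Y'\}$.*

Taking $r\equiv1$ gives Theorem 1.1(i). When both rank laws are regularized, we place the tail condition on both measures. Section 5 shows that this is necessary.

**Theorem 2.2.** *Let $r\in\mathscr R$, and let $P,\tilde P\in\mathcal P_{1/2}$ satisfy $\nu_P^r=\nu_{\tilde P}^r$.*

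*(i) If $r$ is strictly increasing, then $\tilde P$ is a translate of $P$. For $d=1$, this holds without any tail condition.*

*(ii) If $P$ is not supported on a line, then $\tilde P$ is homothetic to $P$.*

**Example 2.3.** Let $x_1,\dots,x_n$ be non-collinear, and suppose that $y_1,\dots,y_n$ have the same spatial ranks, that is, $\sum_jS(x_i-x_j)=\sum_jS(y_i-y_j)$ for every $i$. Theorem 2.1 and the injectivity of geometric distribution functions give $y_i=\lambda x_i+b$ for all $i$. On non-collinear samples, every statistic that is invariant under changes of location and scale is therefore a function of the spatial ranks.

Theorem 2.2 cannot be deduced from a characterization property of $F_P^r$, because that property may fail.

**Example 2.4.** Let $d\ge2$, and let $k$ be a spherically symmetric Schwartz density whose Fourier transform vanishes outside the unit ball. By symmetry, $S*k=K_r$ for a smooth $r$ with $r(0)=0$. Lemma A.1 shows that $r$ is strictly increasing, and inequality (A.2) gives $1-r(s)\le2s^{-2}\int\|z\|^2k(z)\,dz$. Hence $r\in\mathscr R_0$.

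For this regularizer, $F_P^r=S*(k*P)$. If $\|\xi\|>2$, the densities $k(x)$ and $k(x)(1+\cos\langle\xi,x\rangle)$ have the same convolution with $k$, hence the same $r$-distribution function. They are distinct and centered, so their rank laws differ by Theorem 2.2.

## 3 Universality of the set of rank laws

For a probability measure $\nu$ on $\mathbb B^d$ and a bounded Borel map $\phi:\mathbb B^d\to\mathbb R^d$, set

$$
\Delta_\nu(\phi)=\frac12\iint\|\phi(u)-\phi(v)\|\,d\nu(u)\,d\nu(v)-\int\langle u,\phi(u)\rangle\,d\nu(u).
$$

Regularized rank laws are those for which this functional is positive in a strong sense.

**Theorem 3.1.** *Let $r\in\mathscr R_0$, and let $\nu$ be a probability measure on $\mathbb B^d$. The following are equivalent.*

*(i) $\nu=\nu_P^r$ for some probability measure $P$ on $\mathbb R^d$.*

*(ii) Some Borel map $s:\mathbb B^d\times\mathbb B^d\to\mathbb B^d$ satisfies (3).*

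*(iii) $\Delta_\nu\ge0$, and $\Delta_\nu(\phi_n)\to0$ implies that $\phi_n(u)-\phi_n(v)\to0$ in $\nu\otimes\nu$-measure.*

Conditions (ii) and (iii) do not involve $r$. We write $\mathcal N$ for the set of laws that satisfy them. For $d=1$ and $r(s)=\tanh(s/2)$, the number $(1+K_r(x-y))/2$ is the Bradley–Terry probability that a player of log-strength $x$ beats one of log-strength $y$. Theorem 3.1 is thus a vector-valued, infinite-population version of the existence of strengths with prescribed mean scores.

Although $P\mapsto\nu_P^r$ is not linear, its range is stable under mixing.

**Corollary 3.2.** *The set $\mathcal N$ is convex. If $\nu\le_{\rm cx}\nu'$ and $\nu'\in\mathcal N$, then $\nu\in\mathcal N$.*

## 4 Admissible configurations of black holes

For compactly supported laws, the criterion becomes numerical and extends to geometric ranks. Call a Borel set $A$ *non-degenerate* if the restriction of $\nu$ to $A$ has at least two points in its support. For such a set, let

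$$
\Lambda_\nu(A)=\sup_\phi\frac{\iint_{A\times A}\langle u-v,\phi(u)-\phi(v)\rangle\,d\nu(u)\,d\nu(v)}{\iint_{A\times A}\|\phi(u)-\phi(v)\|\,d\nu(u)\,d\nu(v)},
$$

where $\phi$ ranges over the bounded Borel maps that are not almost everywhere constant on $A$. By duality, $\Lambda_\nu(A)/\nu(A)$ is the cohesion threshold $\lambda_1(\nu|_A)$ of Dunlap and Mourrat (2024, Theorem 1.9). Our treatment of ties follows their description of clusters through cohesive sets.

**Theorem 4.1.** *Let $\nu$ be a probability measure whose support is a compact subset of $\mathbb B^d$ not contained in a line.*

*(i) $\nu\in\mathcal N$ if and only if $\nu$ has mean zero and $\Lambda_\nu(\mathbb B^d)<1$.*

*(ii) $\nu=\nu_P^1$ for some $P$ if and only if $\nu$ has mean zero, $\Lambda_\nu(\mathbb B^d)=1$, and*

$$
\Lambda_\nu(A)>\nu(A)\quad\text{for every non-degenerate }A\text{ with }\nu(A)<1. \tag{4}
$$

*In that case, $P$ is compactly supported and unique up to homothety.*

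Consider closed balls with distinct, non-collinear centers $u_1,\dots,u_n\in\mathbb B^d$ and radii $p_i>0$ summing to one. They are the black holes of some $P=\sum_ip_i\delta_{x_i}$ exactly when $\nu=\sum_ip_i\delta_{u_i}$ satisfies the conditions in (ii), and they then determine the atoms up to homothety.

For $A=\{u_i,u_j\}$, we have $\Lambda_\nu(A)=\|u_i-u_j\|$, so (4) reduces to the disjointness condition (2). The full system has one strict inequality for each proper subfamily of at least two balls, and one equality for the whole family.

**Example 4.2.** Konen and Stupfler plot the black holes of uniform distributions on the vertices of a triangle. Let $\nu$ be uniform on non-collinear points $u_1,u_2,u_3\in\mathbb B^2$ with sum zero. The $\mathbb R^2$-valued solutions of (3) are $s(u_i,u_{i+1})=u_i-u_{i+1}+w$, with indices taken modulo $3$ and $w\in\mathbb R^2$ arbitrary. By Lemma A.4(i), $\Lambda_\nu(\mathbb B^2)$ is the radius of the smallest disk containing $u_1-u_2$, $u_2-u_3$ and $u_3-u_1$. The three disks of radius $1/3$ centered at the $u_i$ are therefore the black holes of a triangle if and only if they are disjoint and this radius equals $1$.

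## 5 Heavy tails and the phase transition

The proofs for Section 2 truncate the observations at a level $t$. For a tail of order $t^{-\gamma}$ with $\gamma<1$, our bound on the truncation error has order $t^{1-2\gamma}$. We now show that the resulting threshold $\gamma=1/2$ belongs to the problem and not to the proof.

**Definition 5.1.** A probability measure $P$ has a *multivariate tail of index $\gamma>0$* if there are constants $c_0,C_0>0$ and closed sets $\Theta_0,\Theta_1\subset\mathbb S^{d-1}$, with $\Theta_0$ disjoint from $\Theta_1\cup(-\Theta_1)$, such that for all $t\ge1$ and $i\in\{0,1\}$,

$$
P[\|x\|>t]\le C_0t^{-\gamma},\qquad P[\|x\|>t,\ S(x)\in\Theta_i]\ge c_0t^{-\gamma}.
$$

Such a measure is not supported on a line. For $d\ge2$, the spherical Student distribution with $\gamma$ degrees of freedom is an example.

**Theorem 5.2.** *Let $P$ have a multivariate tail of index $\gamma<1/2$. For all $r\in\mathscr R$ and $r_0\in\mathscr R_0$, there is $\tilde P\in\mathcal P_{1/2}$, unique up to translation, such that $\nu_{\tilde P}^{r_0}=\nu_P^r$.*

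Since $P\notin\mathcal P_{1/2}$, the measure $\tilde P$ is not homothetic to $P$. Applying Theorem 5.2 with $r=r_0$ and with $r\equiv1$ settles the case $\gamma<1/2$ of the next statement. Theorems 2.1 and 2.2 settle the case $\gamma\ge1/2$, because a regularizer in $\mathscr R_0$ never takes the value $1$.

**Corollary 5.3.** *Let $P$ have a multivariate tail of index $\gamma>0$, and let $r\in\mathscr R_0$. The following are equivalent.*

*(i) $\gamma\ge1/2$.*

*(ii) Every $\tilde P$ with $\nu_{\tilde P}^r=\nu_P^r$ and $\tilde P[\|x\|>t]=O(t^{-\gamma})$ is a translate of $P$.*

*(iii) The geometric rank law $\nu_P^1$ does not belong to $\mathcal N$.*

By Theorem 2.2(i), uniqueness never fails when $d=1$, so the transition is a multivariate effect. The inequality behind Theorem 5.2 also decides whether (1) can produce center-outward ranks.

**Theorem 5.4.** *Let $d\ge2$.*

*(i) No probability measure $P$ satisfies $\nu_P^1=\mathrm U_d$.*

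*(ii) For every $r\in\mathscr R_0$, there is $P\in\mathcal P_{1/2}$, unique up to translation, with $\nu_P^r=\mathrm U_d$. It is spherically symmetric about $Q_P^r(0)$, and $Q_P^r$ is its center-outward quantile function.*

Two questions about the unregularized case remain open. We do not know whether two non-collinear, non-homothetic distributions, both outside $\mathcal P_{1/2}$, can have the same geometric rank law. We have also characterized geometric rank laws only under compact support.

## References

Aldous, D. J. and Kolesnik, B. (2022). To stay discovered: on tournament mean score sequences and the Bradley–Terry model. *Stochastic Process. Appl.* 150.

Ambrosio, L. and Cabré, X. (2000). Entire solutions of semilinear elliptic equations in $\mathbb R^3$ and a conjecture of De Giorgi. *J. Amer. Math. Soc.* 13.

Baringhaus, L. and Franz, C. (2004). On a new multivariate two-sample test. *J. Multivariate Anal.* 88.

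Chaudhuri, P. (1996). On a geometric notion of quantiles for multivariate data. *J. Amer. Statist. Assoc.* 91.

Cordero-Erausquin, D. and Klartag, B. (2015). Moment measures. *J. Funct. Anal.* 268.

Dunlap, A. and Mourrat, J.-C. (2024). Sum-of-norms clustering does not separate nearby balls. *J. Mach. Learn. Res.* 25.

González-Sanz, A. and Konen, D. (2026). Spatial depth characterizes probability measures. arXiv:2607.04375.

Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.* 49.

Hallin, M. and Konen, D. (2024). Multivariate quantiles: geometric and measure-transportation-based contours. arXiv:2401.02499.

Joe, H. (1988). Majorization, entropy and paired comparisons. *Ann. Statist.* 16.

Koltchinskii, V. I. (1997). M-estimation, convexity and quantiles. *Ann. Statist.* 25.

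Konen, D. and Stupfler, G. (2026). Regularized geometric quantiles and universal linear distribution functionals. arXiv:2602.09356.

McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80.

Moon, J. W. (1963). An extension of Landau's theorem on tournaments. *Pacific J. Math.* 13.

Möttönen, J., Oja, H. and Tienari, J. (1997). On the efficiency of multivariate spatial sign and rank tests. *Ann. Statist.* 25.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.

Thörnblad, E. (2016). Tournament limits: degree distributions, score functions and self-converseness. arXiv:1611.09579.

Zermelo, E. (1929). Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Math. Z.* 29.

Zhao, S., Li, Z. and Ding, Z. (2019). Bearing-only formation tracking control of multiagent systems. *IEEE Trans. Automat. Control* 64.

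Zhao, S. and Zelazo, D. (2019). Bearing rigidity theory and its applications for control and estimation of network systems: life beyond distance rigidity. *IEEE Control Syst. Mag.* 39.

## A Supplementary material – Proofs

On a probability space $(\Omega,\mu)$, the symbols $\int$ and $\iint$ denote integration with respect to $\mu$ and $\mu^2=\mu\otimes\mu$. All maps are measurable. For $\phi:\Omega\to\mathbb R^d$ and bounded $s:\Omega^2\to\mathbb R^d$, put

$$
\delta\phi(\omega,\omega')=\phi(\omega)-\phi(\omega'),\qquad \bar s(\omega)=\int s(\omega,\omega')\,d\mu(\omega').
$$

If $s$ is antisymmetric and $\phi$ is bounded, Fubini's theorem gives

$$
\iint\langle s,\delta\phi\rangle=2\int\langle\bar s,\phi\rangle. \tag{A.1}
$$

If $X:\Omega\to\mathbb R^d$ has law $P$, then $s=K_r(\delta X)$ is antisymmetric and $\bar s=F_P^r(X)$. We also use the elementary bound

$$
\|S(x-y)-S(x)\|\le2\|y\|/\|x\|,\qquad x\ne0. \tag{A.2}
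$$

Finally, we use the theorem of Strassen (1965): for laws with finite first moments, $\nu\le_{\rm cx}\nu'$ if and only if there are $U\sim\nu$ and $V\sim\nu'$ with $\mathbb E[V\mid U]=U$.

### A.1 Proofs for Section 2

**Lemma A.1.** *Let $r\in\mathscr R$ and $g(a,b)=\langle K_r(a)-K_r(b),a-b\rangle$.*

*(i) We have $g\ge0$. If $g(a,b)=0$, then either $a=b=0$, or $a$ and $b$ are non-zero with $S(a)=S(b)$ and $r(\|a\|)=r(\|b\|)$.*

*(ii) For each $\varepsilon\in(0,1)$, there is $C_\varepsilon$ such that $\|K_r(a)-K_r(b)\|\ge\varepsilon$ implies $\|a-b\|\le C_\varepsilon(1+g(a,b))$.*

*Proof of Lemma A.1.* We may assume that $\alpha=\|a\|\ge\beta=\|b\|$ and $\alpha>0$. Write $a=\alpha v$ and $b=\beta w$ with unit vectors $v,w$. Put $\rho=\|K_r(a)\|$ and $\sigma=\|K_r(b)\|$, so that $1\ge\rho\ge\sigma$ and $\rho>0$. Then

$$
g(a,b)=(\rho-\sigma)(\alpha-\beta)+\tfrac12(\rho\beta+\sigma\alpha)\|v-w\|^2 .
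$$

If $\beta=0$, this equals $\rho\alpha>0$. If $\beta>0$, it is non-negative and vanishes only when $v=w$ and $\rho=\sigma$. This proves (i).

For (ii), choose $L>0$ with $r(L)\ge1-\varepsilon/2$, and note that $\|K_r(a)-K_r(b)\|\le(\rho-\sigma)+\sigma\|v-w\|$. If $\sigma\|v-w\|\ge\varepsilon/2$, then $g(a,b)\ge\alpha\varepsilon^2/8$. Otherwise $\rho-\sigma>\varepsilon/2$, which forces $\beta\le L$ and gives $g(a,b)\ge\varepsilon(\alpha-L)/2$. In both cases, $\|a-b\|\le2\alpha\le2L+16\varepsilon^{-2}g(a,b)$. ∎

**Lemma A.2.** *Let $X,Y:\Omega\to\mathbb R^d$. Assume that the law of $X$ is not supported on a line and that $\delta Y\in\mathbb R\,\delta X$ almost everywhere. Then $Y=\lambda X+b$ almost everywhere, for some $\lambda\in\mathbb R$ and $b\in\mathbb R^d$.*

*Proof of Lemma A.2.* Non-collinear triples have positive probability. By Fubini's theorem, we can therefore choose $\omega_1,\omega_2,\omega_3$ such that the points $X_i=X(\omega_i)$ are non-collinear and the relation $\delta Y\in\mathbb R\,\delta X$ holds at each $(\omega_i,\omega_j)$ and, for almost every $\omega$, at each $(\omega,\omega_i)$.

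Put $Y_i=Y(\omega_i)$ and write $Y_i-Y_j=\lambda_{ij}(X_i-X_j)$. Summing around the triangle gives

$$
(\lambda_{12}-\lambda_{31})(X_1-X_2)+(\lambda_{23}-\lambda_{31})(X_2-X_3)=0 .
$$

The three coefficients thus have a common value $\lambda$, and $Y_i=\lambda X_i+b$ for some $b$. For almost every $\omega$, the vector $Y(\omega)-\lambda X(\omega)-b$ lies in $\mathbb R(X(\omega)-X_i)$ for $i=1,2,3$. If it were non-zero, the $X_i$ would be collinear. ∎

The next lemma extends (A.1) to certain non-integrable maps. Its proof follows the cutoff scheme used for Liouville theorems in the critical case (see, e.g., Ambrosio and Cabré, 2000): one shows that an energy is finite, and then that it vanishes.

**Lemma A.3.** *Let $D:\Omega^2\to\mathbb R^d$ be antisymmetric, with $\|D\|\le2$ and $\bar D=0$. Let $H:\Omega\to\mathbb R^d$ satisfy $\mu[\|H\|>t]\le Ct^{-1/2}$ for all $t>0$. Assume that $g=\langle D,\delta H\rangle\ge0$ and that, for each $\varepsilon\in(0,1)$, there is $C_\varepsilon$ with $\|\delta H\|\le C_\varepsilon(1+g)$ on $\{\|D\|\ge\varepsilon\}$. Then $g=0$ almost everywhere.*

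*Proof of Lemma A.3.* Let $\eta=t/\max(t,\|H\|)$, so that $H_t=\eta H$ is the projection of $H$ onto the closed ball of radius $t$. A prime denotes evaluation at $\omega'$. Put

$$
W_t=\delta H_t-\min(\eta,\eta')\,\delta H,\qquad G_t=\{\|H\|\le t,\ \|H'\|\le t\}.
$$

Then $W_t=0$ on $G_t$. Also $\|W_t\|\le2\|\delta H\|$, since the projection is $1$-Lipschitz. When $\|H\|\ge\|H'\|$, we have $W_t=-(\eta'-\eta)H'$, so $\|W_t\|\le\min(\|H'\|,t)$. By symmetry,

$$
\iint\|W_t\|\le2\,\mu[\|H\|>t]\int\min(\|H\|,t)\le2\cdot Ct^{-1/2}\cdot2Ct^{1/2}=4C^2 .
$$

By (A.1), $\iint\langle D,\delta H_t\rangle=0$. Since $g\ge0$, this gives

$$
\iint_{G_t}g\le\iint\min(\eta,\eta')\,g\le\iint\|D\|\,\|W_t\|. \tag{A.3}
$$

The right-hand side is at most $8C^2$, so $g$ is integrable. Now split the last integral in (A.3) according to whether $\|D\|<\varepsilon$. We obtain

$$
\iint_{G_t}g\le4C^2\varepsilon+4C_\varepsilon\iint_{\Omega^2\setminus G_t}(1+g).
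$$

Letting $t\to\infty$ and then $\varepsilon\to0$ yields $\iint g=0$. ∎

*Proof of Theorem 2.1.* We first couple the two measures. Draw $X\sim P$, and draw $V\sim\nu_{\tilde P}^r$ by applying Strassen's martingale kernel to $U=F_P^1(X)$. Then draw $Y$ from the conditional law of $\tilde P$ given $F_{\tilde P}^r=V$. Thus $Y\sim\tilde P$ and $\mathbb E[F_{\tilde P}^r(Y)\mid X]=F_P^1(X)$.

Let $\pi_x$ be the law of $Y$ given $X=x$, and define

$$
s(x,x')=\iint K_r(y-y')\,d\pi_x(y)\,d\pi_{x'}(y').
$$

On $(\mathbb R^d,P)$, this map is antisymmetric, with $\|s\|\le1$ and $\bar s=F_P^1$. Take $D(x,x')=S(x-x')-s(x,x')$ and $H(x)=x$. Then $\bar D=0$ and

$$
g(x,x')=\|x-x'\|-\langle s(x,x'),x-x'\rangle\ge\tfrac12\|x-x'\|\,\|D(x,x')\|^2 .
$$

Lemma A.3 applies and gives $g=0$.

Let $(X',Y')$ be an independent copy of $(X,Y)$. The non-negative variable $\|X-X'\|-\langle K_r(Y-Y'),X-X'\rangle$ has conditional expectation $g(X,X')=0$ given $(X,X')$. Hence

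$$
K_r(Y-Y')=S(X-X')\quad\text{almost surely on }\{X\ne X'\}. \tag{A.4}
$$

In particular, $X-X'$ is almost surely a non-negative multiple of $Y-Y'$, so $\tilde P$ is not supported on a line. Lemma A.2, with the roles of $X$ and $Y$ exchanged, gives $X=\lambda Y+b$. Here $\lambda>0$, by (A.4) and because $X$ is not constant. Taking norms in (A.4) proves the last assertion. ∎

*Proof of Theorem 2.2.* Disintegrating $P$ and $\tilde P$ over their common rank law yields a probability space carrying $X\sim P$ and $Y\sim\tilde P$ with $F_P^r(X)=F_{\tilde P}^r(Y)$. Put $D=K_r(\delta X)-K_r(\delta Y)$ and $H=X-Y$. Then $\bar D=0$, and the law of $H$ is in $\mathcal P_{1/2}$. Lemma A.1 provides the other assumptions of Lemma A.3, so $g=\langle D,\delta H\rangle=0$ almost everywhere.

When $d=1$, this conclusion needs no tail condition. Indeed, truncation is monotone, so $D\,\delta H_t\ge0$. This function has integral zero by (A.1), and it equals $g$ on $G_t$.

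If $r$ is strictly increasing, Lemma A.1(i) now gives $\delta X=\delta Y$, so $X-Y$ is constant. In general, it shows that $\delta Y$ is a positive multiple of $\delta X$, and (ii) follows from Lemma A.2. ∎

### A.2 Proofs for Section 3

In this subsection and the next, $(\Omega,\mu)=(\mathbb B^d,\nu)$.

*Proof of Theorem 3.1.* If (i) holds, then $Q_P^r$ has law $P$ under $\nu$, and $F_P^r(Q_P^r(u))=u$ for almost every $u$. Since $r<1$, the map $s=K_r(\delta Q_P^r)$ is as required in (ii).

If (ii) holds, then (A.1) gives $2\Delta_\nu(\phi)\ge\iint(1-\|s\|)\|\delta\phi\|$. The weight $1-\|s\|$ is positive, so (iii) follows.

It remains to prove that (iii) implies (i). Let $R(x)=\int_0^{\|x\|}r(s)\,ds$ and $c_r=\int_0^\infty(1-r(s))\,ds$. Because $r(0)=0$, the function $R$ is $C^1$ with gradient $K_r$. It is $1$-Lipschitz, it is strictly convex by Lemma A.1, and it satisfies $R(x)\ge\|x\|-c_r$. For bounded $\phi$, put

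$$
J(\phi)=\frac12\iint R(\delta\phi)-\int\langle u,\phi(u)\rangle\ \ge\ \Delta_\nu(\phi)-\frac{c_r}2 .
$$

Then $J$ is bounded below and $J(0)=0$. Let $(\phi_n)$ be a minimizing sequence of bounded maps with $J(\phi_n)\le0$. It satisfies

$$
\Delta_\nu(\phi_n)\le c_r/2. \tag{A.5}
$$

*Step 1. Tightness.* Suppose that $\nu^2[\|\delta\phi_{n_k}\|>t_k]\ge\varepsilon>0$ for some indices $n_k$ and some $t_k\to\infty$. By (A.5) and positive homogeneity, $\Delta_\nu(\phi_{n_k}/t_k)\to0$, which contradicts (iii). The laws of the $\delta\phi_n$ are therefore tight.

*Step 2. Convergence.* Let $B(a,b)=R(a)+R(b)-2R((a+b)/2)\ge0$. As $n,m\to\infty$,

$$
\frac12\iint B(\delta\phi_n,\delta\phi_m)\le J(\phi_n)+J(\phi_m)-2\inf J\to0 .
$$

By strict convexity, $B$ is bounded away from zero on each compact set $\{\|a\|\le M,\ \|b\|\le M,\ \|a-b\|\ge\varepsilon\}$. Together with Step 1, this shows that $(\delta\phi_n)$ is Cauchy in measure.

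Pass to a subsequence that converges almost everywhere. By Fubini's theorem, there is $v_0$ such that $\phi_n(u)-\phi_n(v_0)$ has a finite limit $X(u)$ for almost every $u$. Hence

$$
\delta\phi_n\to\delta X\quad\text{almost everywhere}. \tag{A.6}
$$

*Step 3. First-order condition.* The map $X$ need not be integrable, so we work with increments of $J$. Fix a bounded $\psi$ and $t\in\mathbb R$. Since $(\phi_n)$ is minimizing, $\liminf_n\,(J(\phi_n+t\psi)-J(\phi_n))\ge0$. As $R$ is Lipschitz, dominated convergence gives

$$
\frac12\iint\big(R(\delta X+t\,\delta\psi)-R(\delta X)\big)\ge t\int\langle u,\psi(u)\rangle .
$$

Divide by $t$ and let $t\to0$ from each side. This yields $\frac12\iint\langle K_r(\delta X),\delta\psi\rangle=\int\langle u,\psi(u)\rangle$. Let $P$ be the law of $X$. Since $\psi$ is arbitrary, (A.1) shows that $F_P^r(X(u))=u$ almost everywhere. Hence $\nu_P^r=\nu$. ∎

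*Proof of Corollary 3.2.* Let $\nu=(1-t)\nu_0+t\nu_1$, with $\nu_0,\nu_1\in\mathcal N$ and $t\in(0,1)$. Write $g_{ij}=\iint\|\phi(u)-\phi(v)\|\,d\nu_i(u)\,d\nu_j(v)$. Expanding the double integral gives

$$
\Delta_\nu(\phi)=(1-t)\Delta_{\nu_0}(\phi)+t\Delta_{\nu_1}(\phi)+\tfrac12t(1-t)(2g_{01}-g_{00}-g_{11}).
$$

Let $G_{i,\theta}$ be the univariate distribution function of $\langle\theta,\phi\rangle$ under $\nu_i$. The projection formula for the energy distance (Baringhaus and Franz, 2004) states that, for a constant $c_d>0$,

$$
2g_{01}-g_{00}-g_{11}=c_d\int_{\mathbb S^{d-1}}\int_{\mathbb R}\big(G_{0,\theta}(y)-G_{1,\theta}(y)\big)^2\,dy\,d\theta .
$$

Thus $\Delta_\nu$ is a sum of three non-negative terms.

Suppose that $\Delta_\nu(\phi_n)\to0$. By Theorem 3.1(iii) and Fubini's theorem, there are vectors $a_{n,i}$ such that $\phi_n-a_{n,i}\to0$ in $\nu_i$-measure. Assume that $\|a_{n,1}-a_{n,0}\|\ge\varepsilon>0$ along a subsequence. For large $n$ and every $\theta$ within angle $\pi/3$ of $a_{n,1}-a_{n,0}$, the two distribution functions then differ by at least $1/2$ on an interval of length $\varepsilon/4$. The third term would stay bounded away from zero, a contradiction. Hence $a_{n,1}-a_{n,0}\to0$, so $\delta\phi_n\to0$ in $\nu^2$-measure and $\nu\in\mathcal N$.

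Now let $\nu\le_{\rm cx}\nu'\in\mathcal N$. Let $\pi_u$ be a martingale kernel from $\nu$ to $\nu'$, and let $s'$ satisfy (3) for $\nu'$. Averages of points of $\mathbb B^d$ lie in $\mathbb B^d$. Therefore $\nu$ is concentrated on $\mathbb B^d$, and $s(u,v)=\iint s'\,d\pi_u\,d\pi_v$ takes its values in $\mathbb B^d$. This map satisfies (3) for $\nu$. ∎

### A.3 Proofs for Section 4

If $\nu$ has mean zero, then $\iint\langle u-v,\delta\phi\rangle=2\int\langle u,\phi(u)\rangle$. Consequently,

$$
2\Delta_\nu(\phi)=\iint\|\delta\phi\|-\iint\langle u-v,\delta\phi\rangle\ge\big(1-\Lambda_\nu(\mathbb B^d)\big)\iint\|\delta\phi\|, \tag{A.7}
$$

and $\Delta_\nu\ge0$ if and only if $\Lambda_\nu(\mathbb B^d)\le1$.

**Lemma A.4.** *Let $\nu$ be as in Theorem 4.1, with mean zero.*

*(i) $\Lambda_\nu(\mathbb B^d)$ is the minimum of $\|s\|_\infty$ over the bounded antisymmetric maps $s$ with $\bar s(u)=u$ almost everywhere.*

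*(ii) If $\Lambda_\nu(\mathbb B^d)=1$, then $\Delta_\nu(X)=0$ for some bounded $X$ that is not almost everywhere constant.*

*Proof of Lemma A.4.* (i) By (A.1), each such $s$ has $\|s\|_\infty\ge\Lambda_\nu(\mathbb B^d)$. Conversely, $\delta\phi\mapsto\iint\langle u-v,\delta\phi\rangle$ is a linear form of norm $\Lambda_\nu(\mathbb B^d)$ on a subspace of $L^1(\nu^2;\mathbb R^d)$. By the Hahn–Banach theorem, it is represented by an element of $L^\infty$ with the same norm. The antisymmetric part $s$ of this element also represents it, and (A.1) gives $\bar s(u)=u$.

(ii) Choose $\alpha<1$ such that $\|u\|\le\alpha$ on the support of $\nu$. Take bounded maps $\phi_n$ with $\int\phi_n=0$, $\iint\|\delta\phi_n\|=1$ and $\Delta_\nu(\phi_n)\to0$. Then $\int\langle u,\phi_n\rangle\to1/2$, and $\int\|\phi_n\|\le1$ by Jensen's inequality.

Fix $t>1$ so large that $c=\frac{t-1}{t+1}(1-\frac1t)$ exceeds $\alpha$. Let $T$ be the projection onto the closed ball of radius $t^2$. If $\|a\|>t^2$ and $\|b\|\le t$, convexity of the norm gives

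$$
\|a-b\|-\|Ta-Tb\|\ge\langle S(Ta-b),a-Ta\rangle\ge\frac{t-1}{t+1}\,\|a-Ta\| .
$$

The left-hand side is non-negative for all $a,b$, and $\nu[\|\phi_n\|\le t]\ge1-1/t$. Writing $m_n=\int\|\phi_n-T\phi_n\|$, we deduce that

$$
0\le\Delta_\nu(T\phi_n)\le\Delta_\nu(\phi_n)-(c-\alpha)m_n .
$$

Hence $m_n\to0$, $\Delta_\nu(T\phi_n)\to0$ and $\int\langle u,T\phi_n\rangle\to1/2$.

A subsequence of $(T\phi_n)$ converges weakly in $L^2(\nu)$ to some $X$ with $\|X\|\le t^2$. Since $\Delta_\nu$ is convex and continuous on $L^2(\nu)$, it is weakly lower semicontinuous, so $\Delta_\nu(X)=0$. Finally, $\int\langle u,X\rangle=1/2$ and $\nu$ has mean zero, so $X$ is not constant. ∎

*Proof of Theorem 4.1.* (i) Sufficiency follows from (A.7) and Theorem 3.1. Conversely, let $\nu\in\mathcal N$. Testing $\Delta_\nu\ge0$ on constant maps shows that $\nu$ has mean zero, and then $\Lambda_\nu(\mathbb B^d)\le1$. Equality is excluded by Lemma A.4(ii) and Theorem 3.1(iii).

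(ii) We start with an identity. Let $s$ be bounded and antisymmetric with $\bar s(u)=u$, and let $A$ be a Borel set. Write $u=f(u)+h(u)$, where

$$
f(u)=\int_As(u,w)\,d\nu(w),\qquad h(u)=\int_{A^c}s(u,w)\,d\nu(w).
$$

Since $\int_Af=0$, we have $\iint_{A^2}\langle\delta f,\delta\phi\rangle=2\nu(A)\int_A\langle f,\phi\rangle=\nu(A)\iint_{A^2}\langle s,\delta\phi\rangle$. Therefore

$$
\iint_{A^2}\langle u-v,\delta\phi\rangle=\nu(A)\iint_{A^2}\langle s,\delta\phi\rangle+\iint_{A^2}\langle\delta h,\delta\phi\rangle. \tag{A.8}
$$

*Step 1. Necessity.* Let $\nu=\nu_P^1$. Then $P$ is not supported on a line, because $\nu$ is not. The map $X=Q_P^1$ is bounded on the support of $\nu$, has law $P$, and satisfies $F_P^1(X(u))=u$ almost everywhere. In particular, $P$ is compactly supported, and Theorem 2.1 gives its uniqueness up to homothety.

Take $s=S(\delta X)$, so that $\bar s(u)=u$. Antisymmetry shows that $\nu$ has mean zero. Identity (A.8) with $A=\mathbb B^d$ shows that $\Lambda_\nu(\mathbb B^d)=1$, the supremum being attained at $X$.

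Let $A$ be non-degenerate with $\nu(A)<1$. By (A.8) with $\phi=X$, condition (4) follows once we show that

$$
\iint_{A^2}\int_{A^c}\big\langle S(X(u)-X(w))-S(X(v)-X(w)),\,X(u)-X(v)\big\rangle\,d\nu(w)\,d\nu(u)\,d\nu(v)>0 .
$$

By Lemma A.1, the integrand is non-negative and vanishes only if $X(u),X(v),X(w)$ are collinear. Let $\Sigma$ and $\Sigma'$ be the supports of the images of $\nu|_A$ and $\nu|_{A^c}$ under $X$. If the integral were zero, every triple in $\Sigma\times\Sigma\times\Sigma'$ would be collinear.

Since $X$ is injective on a set of full measure, $\Sigma$ contains two distinct points $x,y$. Then $\Sigma'$ would lie on the line through $x$ and $y$. Pick $z\in\Sigma'$ and assume, without loss of generality, that $z\ne x$. Every point of $\Sigma$ would be collinear with $x$ and $z$, hence would lie on the same line. This contradicts the fact that $P$ is not supported on a line.

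*Step 2. Sufficiency.* Take $s$ and $X$ from Lemma A.4, with $\|s\|\le1$, and let $P$ be the law of $X$. By (A.1), $\iint(\|\delta X\|-\langle s,\delta X\rangle)=2\Delta_\nu(X)=0$. Hence $s=S(\delta X)$ almost everywhere on $\{\delta X\ne0\}$.

Up to a null set, $\{\delta X=0\}$ is the union of the sets $A^2$ with $A=X^{-1}(\{x\})$ and $x$ an atom of $P$. For such a set, $0<\nu(A)<1$, and $h(u)=\int_{A^c}S(x-X(w))\,d\nu(w)$ is almost everywhere constant on $A$. If $A$ were non-degenerate, (A.8) would give $\Lambda_\nu(A)\le\nu(A)$, contrary to (4). So $\nu|_A$ is a point mass, and $s=0$ almost everywhere on $A^2$ by antisymmetry.

Thus $s=S(\delta X)$ almost everywhere, and $F_P^1(X(u))=\bar s(u)=u$. ∎

### A.4 Proofs for Section 5

The key estimate is a weak Hardy-type inequality. It says that a bounded map whose increments are nearly aligned with those of a very heavy-tailed random vector is nearly constant.

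**Lemma A.5.** *Let the law of $X:\Omega\to\mathbb R^d$ have a multivariate tail of index $\gamma<1/2$. Let $\sigma:\Omega^2\to\mathbb R^d$ satisfy $\|\sigma\|\le1$. Assume that, whenever $\|X(\omega)\|>\|X(\omega')\|$,*

$$
\|\sigma(\omega,\omega')\|=1\quad\text{and}\quad\|\sigma(\omega,\omega')-S(X(\omega))\|\le2\,\frac{\|X(\omega')\|}{\|X(\omega)\|}.
$$

*Then there is $C$ such that, for every bounded $\phi$ and every $t>0$,*

$$
\mu^2[\|\delta\phi\|>t]\le C\sqrt{E/t},\qquad\text{where }E=\iint e\ \text{ and }\ e=\|\delta\phi\|-\langle\sigma,\delta\phi\rangle\ge0 .
$$

*Proof of Lemma A.5.* Throughout, constants do not depend on $\phi$, $k$ or $t$.

*Step 1. Choice of scales.* By compactness, there is $\kappa>0$ such that, for all $\theta\in\Theta_0$ and $\theta'\in\Theta_1$, each of these vectors is at distance at least $\kappa$ from the line spanned by the other. Choose $M>1$ with $C_0M^{-\gamma}\le c_0/2$. For $L>M$, put $\varepsilon=2M/L$ and $q=8\varepsilon/\kappa$. Because $2\gamma<1$, we can fix $L$ so large that

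$$
qL^{2\gamma}\le1/2. \tag{A.9}
$$

This is the only use of the assumption $\gamma<1/2$. For $k\ge0$, define

$$
A_k=\{\|X\|\le ML^k\},\qquad B_k=\{L^k<\|X\|\le ML^k,\ S(X)\in\Theta_{k\bmod2}\}.
$$

Then $B_k\subset A_k$, $\mu[B_k]\ge\frac{c_0}2L^{-\gamma k}$ and $\mu[A_k^c]\le C_0L^{-\gamma k}$.

*Step 2. An inequality for triangles.* Let $\omega_0\in A_k$, $\omega_1\in B_{k+1}$ and $\omega_2\in B_{k+2}$, and put $\theta_i=S(X(\omega_i))$. For $i>j$, let $z_{ij}$, $\ell_{ij}$, $\sigma_{ij}$ and $e_{ij}$ be the values of $\delta\phi$, $\|\delta\phi\|$, $\sigma$ and $e$ at $(\omega_i,\omega_j)$. By assumption, $\sigma_{ij}$ is a unit vector within distance $\varepsilon$ of $\theta_i$. Hence $\|z_{ij}-\ell_{ij}\sigma_{ij}\|^2=2\ell_{ij}e_{ij}$, and

$$
\|z_{ij}-\ell_{ij}\theta_i\|\le\varepsilon\ell_{ij}+\sqrt{2\ell_{ij}e_{ij}}\le2\varepsilon\ell_{ij}+\frac{e_{ij}}{2\varepsilon}.
$$

Since $z_{10}=z_{20}-z_{21}$ and $\ell_{20}\le\ell_{10}+\ell_{21}$, it follows that

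$$
\kappa\ell_{10}\le\|\ell_{10}\theta_1-(\ell_{20}-\ell_{21})\theta_2\|\le4\varepsilon(\ell_{10}+\ell_{21})+\frac{e_{10}+e_{20}+e_{21}}{2\varepsilon}.
$$

As $4\varepsilon=q\kappa/2\le\kappa/2$, we conclude that

$$
\ell_{10}\le q\,\ell_{21}+\frac{e_{10}+e_{20}+e_{21}}{\kappa\varepsilon}. \tag{A.10}
$$

*Step 3. Iteration over scales.* Let $a_k$ be the average of $\|\delta\phi\|$ over $B_{k+1}\times B_k$. For $i,j\in\{k,k+1,k+2\}$, the average of $e$ over $B_i\times B_j$ is at most $CL^{2\gamma k}E$. Averaging (A.10) over $B_k\times B_{k+1}\times B_{k+2}$ therefore gives

$$
a_k\le q\,a_{k+1}+CL^{2\gamma k}E .
$$

Because $\phi$ is bounded, $q^ja_{k+j}\to0$ as $j\to\infty$. Iterating and using (A.9), we obtain $a_k\le2CL^{2\gamma k}E$. If $m_k$ denotes the average of $\phi$ over $B_k$, then

$$
\|m_{k+1}-m_0\|\le\sum_{j=0}^ka_j\le C'L^{2\gamma k}E .
$$

*Step 4. Conclusion.* Let $f(\omega)=\int e(\omega',\omega)\,d\mu(\omega')$, so that $\int f=E$. Fix $\omega_0\in A_k$ and average (A.10) over $(\omega_1,\omega_2)$ only. This gives

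$$
\|\phi(\omega_0)-m_{k+1}\|\le q\,a_{k+1}+CL^{2\gamma k}E+CL^{\gamma k}f(\omega_0).
$$

By Step 3, we thus have $\|\phi-m_0\|\le C_1L^{2\gamma k}E$ on $A_k\cap\{f\le L^{\gamma k}E\}$, for a constant $C_1$. By Markov's inequality, the complement of this set has measure at most $(C_0+1)L^{-\gamma k}$. Hence

$$
\mu^2\big[\|\delta\phi\|>2C_1L^{2\gamma k}E\big]\le2(C_0+1)L^{-\gamma k},\qquad k\ge0 .
$$

If $t\ge2C_1E>0$, the claim follows by taking the largest $k$ with $2C_1L^{2\gamma k}E\le t$. If $t<2C_1E$, it holds for any $C\ge\sqrt{2C_1}$. If $E=0$, let $k\to\infty$. ∎

**Lemma A.6.** *Let $\nu$ be a probability measure on $\mathbb B^d$ such that $\Delta_\nu\ge0$ and*

$$
\nu^2[\|\delta\psi\|>t]\le C\sqrt{\Delta_\nu(\psi)/t} \tag{A.11}
$$

*for all bounded $\psi$ and all $t>0$. Then, for each $r\in\mathscr R_0$, there is $P\in\mathcal P_{1/2}$, unique up to translation, with $\nu_P^r=\nu$.*

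*Proof of Lemma A.6.* Inequality (A.11) implies condition (iii) of Theorem 3.1. Let $\phi_n$, $X$ and $P$ be as in the proof of that theorem. By (A.5), (A.6), (A.11) and Fatou's lemma, $\nu^2[\|\delta X\|>t]\le C\sqrt{c_r/(2t)}$. Choose $m$ with $\nu[\|X\|\le m]\ge1/2$. Then

$$
\nu[\|X\|>t+m]\le2\,\nu^2[\|\delta X\|>t],
$$

so $P\in\mathcal P_{1/2}$. Uniqueness follows from Theorem 2.2(i). ∎

*Proof of Theorem 5.2.* Take $(\Omega,\mu)=(\mathbb R^d,P)$, $X(x)=x$ and $\sigma=S(\delta X)$. By (A.2), Lemma A.5 applies. The law $\nu=\nu_P^r$ is concentrated on $\mathbb B^d$, since $P$ is not supported on a line.

Given a bounded map $\psi$ on $\mathbb B^d$, put $\phi=\psi\circ F_P^r$, and define $e$ and $E$ as in Lemma A.5. Let $\rho=r(\|\delta X\|)\in[0,1]$, so that $K_r(\delta X)=\rho\sigma$. Using (A.1) and the bound $e\le2\|\delta\phi\|$, we find

$$
2\Delta_\nu(\psi)=\iint\big(\|\delta\phi\|-\rho\langle\sigma,\delta\phi\rangle\big)=\iint\big((1-\rho)\|\delta\phi\|+\rho e\big)\ge\frac E2 .
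$$

Thus $\Delta_\nu\ge0$, and Lemma A.5 gives (A.11). Lemma A.6, applied with $r_0$, completes the proof. ∎

*Proof of Theorem 5.4.* (i) Suppose that $\nu_P^1=\mathrm U_d$. Then $P$ has no atoms. Let $X_1,X_2,X_3$ be independent with law $P$, and let $\alpha_i$ be the angle at $X_i$ of the possibly degenerate triangle that they form. Using exchangeability and the identity $\sum_i\cos\alpha_i=1+4\prod_i\sin(\alpha_i/2)$, we obtain

$$
\frac13=\mathbb E\|F_P^1(X_1)\|^2=\mathbb E\langle S(X_1-X_2),S(X_1-X_3)\rangle=\frac13+\frac43\,\mathbb E\prod_{i=1}^3\sin\frac{\alpha_i}2 .
$$

The triangle is therefore almost surely degenerate. So $P$ is supported on a line, and the same is true of $\nu_P^1$. This is a contradiction.

(ii) On $(\mathbb B^d,\mathrm U_d)$, define

$$
X(u)=(1-\|u\|)^{-4}S(u),\qquad\sigma(u,v)=S(u)\,\mathbb I[\|u\|>\|v\|]-S(v)\,\mathbb I[\|v\|>\|u\|].
$$

The law of $X$ is spherically symmetric, with $\mathrm U_d[\|X\|>t]=t^{-1/4}$ for $t\ge1$. Since $d\ge2$, it has a multivariate tail of index $1/4$. Moreover, $\sigma(u,v)=S(X(u))$ whenever $\|X(u)\|>\|X(v)\|$, so Lemma A.5 applies.

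The map $\sigma$ is antisymmetric, and $\bar\sigma(u)=\|u\|S(u)=u$. By (A.1), the quantity $E$ in Lemma A.5 equals $2\Delta_{\mathrm U_d}(\phi)$. Lemma A.6 now gives the existence and uniqueness of $P$.

Translate $P$ so that $Q_P^r(0)=0$. By (1), the image of $P$ under an orthogonal map also has rank law $\mathrm U_d$, and its $r$-distribution function also vanishes at the origin. By uniqueness and the injectivity of $F_P^r$, this image equals $P$. Hence $P$ is spherically symmetric.

Finally, $F_P^r$ is the gradient of the strictly convex function $x\mapsto\int(R(x-z)-R(z))\,dP(z)$. On $\mathbb B^d$, the map $Q_P^r$ is therefore the gradient of its Legendre transform, and it sends $\mathrm U_d$ to $P$. Since $\mathrm U_d$ is absolutely continuous, a gradient of a convex function with this property is unique $\mathrm U_d$-almost everywhere (McCann, 1995). By definition, it is the center-outward quantile function of $P$. ∎
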